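# Estimation and Inference for Continuous-time Autoregressions from Asynchronous, Noisy and Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift matrices of a Lévy-driven multivariate continuous-time autoregressive process of any order. Each component may be observed on its own irregular grid, with heteroscedastic measurement errors. We construct an explicit estimator that is asymptotically equivalent to continuous-record maximum likelihood whenever one resolution index of the design tends to zero, however slowly. The estimator does not use the Lévy triplet, and the jump activity is unrestricted. Its feasible central limit theorem holds for all square-integrable drivers with a non-degenerate Gaussian part. Under an excitation condition, automatic in dimension one, a logarithmic moment suffices. For square-integrable drivers and errors that are Gaussian or have bounded levels, the sampling condition is also necessary: if it fails, no estimator attains the continuous-record covariance on a parameter set of positive measure. These results strengthen the main theorem of Lucchese, Pakkanen and Veraart (2023), which needs a nearly uniform grid of mesh $o(t^{-3})$ on $[0,t]$ for orders above one.

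*Mathematics Subject Classification 2020:* 62F12, 62M10, 60G51.

*Keywords:* Autoregression, Lévy process, Efficiency, Asynchronous sampling, Measurement error, Heavy tails.

## 1 Introduction

### 1.1 Motivation: from fine grids to arbitrary designs

Let $L$ be a Lévy process in $\mathbb R^d$ with triplet $(b,\Sigma,F)$. An MCAR($p$) process is a formal solution of
$$D^pY+A_1D^{p-1}Y+\dots+A_pY=DL,$$
see Marquardt and Stelzer (2007). The case $p=1$ is the Ornstein–Uhlenbeck (OU) process.

Lucchese, Pakkanen and Veraart (2023), cited below as LPV, derived the maximum likelihood estimator of $A_1,\dots,A_p$ from a continuous record on $[0,t]$ and found its asymptotic covariance $\mathcal H_\infty^{-1}$. Their main result (Theorems 4.3 and 4.4) shows that discrete data can give the same limit.

For $p\ge2$ their hypotheses are severe. The grid must be asymptotically uniform, with mesh $o(t^{-3})$. With their thresholds for compound Poisson and Gamma jumps, this becomes $o(t^{-7})$ and $o(t^{-11})$ respectively. Chen and Veraart (2026) work under conditions of the same kind. We determine which designs are actually needed.

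### 1.2 Contributions and literature review

We make three contributions, summarized in Table 1.

1. We replace all sampling conditions by one condition, $\rho_t\to0$, and prove that it is necessary and sufficient (Corollary 4.4). For exact observations it says that, for every $\epsilon>0$, gaps longer than $\epsilon$ cover a vanishing fraction of time. For spacing $\Delta_t$ and Gaussian errors of variance $\sigma_t^2$, it says that $\Delta_t(1+\sigma_t^2)\to0$.
2. We obtain confidence regions without knowledge of the triplet and without assumptions on the small jumps (Theorem 4.1).
3. The same estimator works with infinite variance, where it attains the faster rate of the continuous record.

| | LPV, $p\ge2$ | This paper |
|---|---|---|
| Mesh | $o(t^{-3})$ or smaller | need not vanish |
| Spacing | asymptotically uniform | arbitrary, subject to $\rho_t\to0$ |
| Observations | synchronous, exact | asynchronous, noisy |
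| Small jumps | conditions tied to the mesh | arbitrary |
| Moments of $L$ | two; four for infinite activity | logarithmic (Assumption 1) |
| Triplet | given | unknown (Theorem 4.1) or given (Theorem 4.2) |
| Converse | none | Theorem 4.3 |

*Table 1: Hypotheses for attaining the continuous-record limit.*

**Estimation of OU drift coefficients.** Mai (2014), Gloter, Loukianova and Mai (2018) and Courgeau and Veraart (2022) filter jumps under polynomial conditions on the mesh. The closest result without a rate condition is that of Amorino and Gloter (2020). It concerns scalar, exactly observed jump diffusions with all moments and a Lévy density dominated by a stable one. Their contrast uses an exact expectation computed from the model, an idea we borrow in Theorem 4.2. Gushchin, Pavlyukevich and Ritsch (2020) treat a continuously observed scalar OU process with regularly varying jumps.

**Estimation of CAR drift coefficients.** Brockwell, Davis and Yang (2007) consider Gaussian drivers, Schlemm and Stelzer (2012) a fixed spacing, and Bosserhoff, Francisci and Stelzer (2026) renewal sampling. For diffusions, Nakakita and Uchida (2019) allow noise, and Ogihara (2022) allows asynchronous sampling with non-random coefficients. Aït-Sahalia and Mykland (2003) quantify the information lost by sampling a scalar diffusion.

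**Methods.** Several ingredients are established. These include exact discrete representations (Phillips, 1959), pre-averaging (Jacod et al., 2009) and the truncation of Huber (1964). Delayed instruments appear in Bigi, Söderström and Carlsson (1994) and, under a rate condition, in Ruzayqat, Bortz and Dukić (2026).

The difficulty here is that truncation gives each residual an unknown mean that depends on the local design. These means cannot be approximated to order $t^{-1/2}$. We use instruments that are linear in the data and reproduce constants exactly, so that the unknown means cause only a negligible fluctuation. Heavy tails are handled by lowering the threshold geometrically.

**Outline of paper.** Section 2 defines the model and Section 3 the continuous-record benchmark. Section 4 contains the estimator and the main results, Section 5 treats graph models, and Section 6 concludes. Detailed proofs are in the appendices.

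## 2 Multivariate continuous autoregressive processes

Norms are Euclidean or Frobenius, and $\mathrm{vec}$ stacks columns. Limits are taken along a sequence $t\to\infty$. Write $L_s=bs+\Sigma^{1/2}W_s+J_s$, where $W$ is a standard Brownian motion and $J$ has triplet $(0,0,F)$.

**Definition 2.1.** Let $\mathbf A=(A_p,\dots,A_1)\in\mathbb R^{d\times pd}$ and $\mathcal E=(0,\dots,0,I_d)^{\mathrm T}$. Put $\mathcal A_{\mathbf A}=\mathcal N-\mathcal E\mathbf A$, where $\mathcal N$ has blocks $I_d$ on its superdiagonal and zeros elsewhere. Let
$$dX_s=\mathcal A_{\mathbf A}X_s\,ds+\mathcal E\,dL_s,\tag{1}$$
with $X_0$ independent of $L$. The MCAR($p$) process $Y$ consists of the first $d$ coordinates of $X$.

Thus $X$ stacks $Y,DY,\dots,D^{p-1}Y$. Let $\mathfrak A$ be the set of $\mathbf A$ for which all eigenvalues of $\mathcal A_{\mathbf A}$ have negative real part. For the true value $\mathbf A^*\in\mathfrak A$, write $\mathcal A=\mathcal A_{\mathbf A^*}$ and
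$$\mathcal S(C)=\int_0^\infty e^{\mathcal As}\mathcal EC\mathcal E^{\mathrm T}e^{\mathcal A^{\mathrm T}s}ds.$$
This is the unique solution $S$ of $\mathcal AS+S\mathcal A^{\mathrm T}=-\mathcal EC\mathcal E^{\mathrm T}$. The columns of $\mathcal E,\dots,\mathcal A^{p-1}\mathcal E$ span $\mathbb R^{pd}$, so $\mathcal S(I_d)\succ0$. Define
$$[L]_t=t\Sigma+\sum_{s\le t}\Delta L_s\Delta L_s^{\mathrm T},\qquad a_t^2=\operatorname{tr}[L]_t,\qquad S_t^*=\mathcal S([L]_t).$$

**Assumption 1.** We have $\mathbf A^*\in\mathfrak A$, $\Sigma\succ0$, $\int_{\|z\|>1}\log\|z\|\,F(dz)<\infty$, and
$$\|(S_t^*)^{-1}\|=O_P(a_t^{-2}).\tag{2}$$

The logarithmic moment is the condition for a stationary solution to exist (Sato and Yamazato, 1984). The excitation condition (2) asks that the dominant noise reach every direction of the state space.

**Proposition 2.1.** *Let $\Sigma\succ0$. Then (2) holds for every $\mathbf A^*\in\mathfrak A$ in each of these cases:*

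- *(a) $L$ is square-integrable;*
- *(b) $d=1$;*
- *(c) $F$ is regularly varying at infinity with index $\alpha\in(0,2)$, and the support of its limit measure spans $\mathbb R^d$.*

*If $[L]_t/a_t^2$ converges in law, as it does along a subsequence for every $F$, then (2) holds for almost every $\mathbf A^*\in\mathfrak A$.*

*Proof.* See Appendix A.1. ∎

## 3 Continuous observations: the benchmark

Given a continuous record and $F$, one observes
$$\mathcal E^{\mathrm T}(X_s-X_0)-J_s=\int_0^s(b-\mathbf A^*X_u)\,du+\Sigma^{1/2}W_s.\tag{3}$$
Maximizing the Girsanov likelihood is a linear regression. Put $\bar X=t^{-1}\int_0^tX_sds$ and $S_t=\int_0^t(X_s-\bar X)(X_s-\bar X)^{\mathrm T}ds$. The estimators for unknown and known $b$ satisfy, respectively,
$$\hat{\mathbf A}^c_t=\mathbf A^*-\Sigma^{1/2}\Big(\int_0^tdW_sX_s^{\mathrm T}-W_t\bar X^{\mathrm T}\Big)S_t^{-1},$$
$$\check{\mathbf A}^c_t=\mathbf A^*-\Sigma^{1/2}\int_0^tdW_sX_s^{\mathrm T}\Big(\int_0^tX_sX_s^{\mathrm T}ds\Big)^{-1}.$$

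For square-integrable $L$, the stationary mean and covariance of $X$ are $x^*=-\mathcal A^{-1}\mathcal E\,\mathbb EL_1$ and $\Gamma=\mathcal S(\operatorname{Cov}L_1)$. Up to the ordering of coordinates, the information matrix of LPV is
$$\mathcal H_\infty=(\Gamma+x^*x^{*\mathrm T})\otimes\Sigma^{-1}.$$
Let $\mathbf Z$ denote a $d\times pd$ matrix of independent standard normal variables.

**Proposition 3.1.** *Under Assumption 1, $S_t=S_t^*+o_P(a_t^2)$ and $\Sigma^{-1/2}(\hat{\mathbf A}^c_t-\mathbf A^*)S_t^{1/2}\Rightarrow\mathbf Z$. If $L$ is square-integrable, then*
$$\sqrt t\operatorname{vec}(\hat{\mathbf A}_t^c-\mathbf A^*)\Rightarrow N(0,\Gamma^{-1}\otimes\Sigma),\qquad\sqrt t\operatorname{vec}(\check{\mathbf A}_t^c-\mathbf A^*)\Rightarrow N(0,\mathcal H_\infty^{-1}).$$

*Proof.* See Appendix B.2. ∎

The last limit is Theorem 3.1 of LPV. The two covariances coincide when $\mathbb EL_1=0$.

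## 4 Discrete observations: efficient estimators on arbitrary designs

Component $i$ is observed on a finite deterministic set $\mathcal P_t^{(i)}\subset[0,t]$:
$$\tilde Y^{(i)}_s=Y^{(i)}_s+\varepsilon^{(i)}_s,\qquad s\in\mathcal P^{(i)}_t.$$

**Assumption 2.** The errors are centred and independent of $(X_0,L)$, and their law does not depend on the parameters. Error vectors belonging to distinct times are mutually independent. There are known levels $\sigma_s^{(i)}\in[0,\infty)$ and a possibly unknown constant $C_0$ with $\mathbb E(\varepsilon_s^{(i)})^2\le C_0(\sigma_s^{(i)})^2$.

The levels and error laws may depend on $t$. Exact data correspond to $\sigma\equiv0$. For unknown bounded variances one can take $\sigma\equiv1$.

With $1/0=\infty$, define the precision of an interval $I$, the local resolution, and the resolution index by
$$\Lambda^{(i)}(I)=\sum_{s\in\mathcal P_t^{(i)}\cap I}(\sigma_s^{(i)})^{-2},\qquad r^{(i)}(u)=\inf\{r>0:r\Lambda^{(i)}([u,u+r))\ge1\},$$
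$$\rho_t=\max_{i\le d}\frac1t\int_0^t\big(r^{(i)}(u)\wedge1\big)\,du.$$
For exact data, $r^{(i)}(u)$ is the waiting time to the next observation.

**Assumption 3.** $\rho_t\to0$.

**Remark 4.1.** If the levels are uniformly bounded, Assumption 3 is equivalent to its version for exact data (Lemma A.1). Noise of bounded variance therefore places no further demand on the grid.

### 4.1 Approximating the derivatives

Choose $h\to0$ with $\rho_t=o(h^{3p+2})$, for example $h=\frac12\rho_t^{1/(3p+3)}$. Put
$$\delta=h^3,\qquad c=\delta/(2p),\qquad u_m=mh,\qquad v_m=u_m+\delta.$$
Each block $[u_m,u_{m+1})\subset[0,t]$ contains three windows:
$$I_{m,0}=[u_m,v_m),\qquad I_{m,1}=[v_m,v_m+\delta),\qquad I_{m,2}=[u_{m+1}-\delta,u_{m+1}).$$
A window starting at $a$ contains the cells $C_l=[a+2lc,a+(2l+1)c)$ for $0\le l<p$.

Call a block *usable* if $\Lambda^{(i)}(C)\ge c^{1-2p}$ for all its $3p$ cells $C$ and all $i$. Let $M$ be the number of usable blocks. Sums over $m$ run over these blocks only.

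For each cell $C$ and component $i$, give the observation at $s$ the weight $w_s=(\sigma_s^{(i)})^{-2}/\Lambda^{(i)}(C)$. If the cell contains exact observations, weight those uniformly instead. For a window $I$ and an $\mathbb R^d$-valued function $y$, define $\mathcal D_Iy\in\mathbb R^{pd}$ by
$$(\mathcal D_Iy)_{ld+i}=l!\sum_{s_0\in C_0,\dots,s_l\in C_l}w_{s_0}\cdots w_{s_l}\;y^{(i)}[s_0,\dots,s_l],\qquad0\le l<p.$$
The sum runs over observation times of component $i$, and the brackets denote a divided difference. Set
$$\hat X_{m,k}=\mathcal D_{I_{m,k}}\tilde Y,\qquad\eta_{m,k}=\mathcal D_{I_{m,k}}\varepsilon.$$

**Lemma 4.1.** *Under Assumptions 2 and 3, $Mh/t\to1$ and $\mathbb E\|\eta_{m,k}\|^2\lesssim\delta$. There are deterministic diagonal matrices $\Pi_{m,k}$ of probability measures on $I_{m,k}$ such that*
$$\hat X_{m,k}=\int\Pi_{m,k}(ds)X_s+\eta_{m,k}.\tag{4}$$

*Proof.* See Appendix A.2. ∎

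### 4.2 Removing the discretization bias

For $k=1,2$, let $G_{m,k}(\mathbf A)=\int\Pi_{m,k}(ds)e^{\mathcal A_{\mathbf A}(s-v_m)}$. It is computed by applying $\mathcal D_{I_{m,k}}$ to the columns of $s\mapsto(I_d,0,\dots,0)e^{\mathcal A_{\mathbf A}(s-v_m)}$. Define
$$\Phi_m(\mathbf A)=\mathcal E^{\mathrm T}G_{m,2}(\mathbf A)G_{m,1}(\mathbf A)^{-1},\qquad R_m(\mathbf A)=\mathcal E^{\mathrm T}\hat X_{m,2}-\Phi_m(\mathbf A)\hat X_{m,1}.$$
Inverses that do not exist are set to zero. To describe the residual $R_m$, put
$$\chi_{m,k}(\mathbf A)=\int\Pi_{m,k}(ds)\int_{(v_m,s]}e^{\mathcal A_{\mathbf A}(s-u)}\mathcal E\,dL_u+\eta_{m,k},\qquad\Xi_m=\mathcal E^{\mathrm T}\chi_{m,2}-\Phi_m\chi_{m,1}.$$

**Lemma 4.2.** *Uniformly in $m$, and in the $C^1$ norm on any fixed ball of matrices $\mathbf A$,*
$$\Phi_m(\mathbf A)=\mathcal E^{\mathrm T}-h\mathbf A+O(h^2).\tag{5}$$
*For large $t$ we have the exact identity $R_m(\mathbf A^*)=\Xi_m(\mathbf A^*)$.*

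*Proof.* In that norm, $G_{m,1}=I+O(\delta)$ and $G_{m,2}=I+h\mathcal A_{\mathbf A}+O(h^2)$. Since $\mathcal E^{\mathrm T}\mathcal A_{\mathbf A}=-\mathbf A$, this gives (5). By (1) and (4), $\hat X_{m,k}=G_{m,k}(\mathbf A^*)X_{v_m}+\chi_{m,k}(\mathbf A^*)$ for $k=1,2$. The terms in $X_{v_m}$ cancel in $R_m(\mathbf A^*)$. ∎

The true residual is therefore independent of the instrument $Z_m:=\hat X_{m,0}$.

### 4.3 Thresholding the jumps

Put $\nu=h^{1/3}$ and $\nu_j=2^j\nu$. Let $\psi_j$ be the projection of $\mathbb R^d$ onto the closed ball of radius $\nu_j$ about zero; it is 1-Lipschitz. Define
$$\bar Z=\frac1M\sum_mZ_m,\qquad\hat S_t=h\sum_m(Z_m-\bar Z)(Z_m-\bar Z)^{\mathrm T},\qquad U_j(\mathbf A)=\sum_m\psi_j(R_m(\mathbf A))(Z_m-\bar Z)^{\mathrm T}.$$
Let $n=\lceil\frac12\log_2(1+\operatorname{tr}\hat S_t)\rceil$. Starting from $\mathbf A^{[n+1]}=0$, compute
$$\mathbf A^{[j]}=\mathbf A^{[j+1]}-U_j(\mathbf A^{[j+1]})\hat S_t^{-1},\qquad j=n,n-1,\dots,0.\tag{6}$$
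The estimators are
$$\hat{\mathbf A}_t=\mathbf A^{[0]},\qquad\hat\Sigma_t=\frac1{Mh}\sum_m\psi_0(R_m(\hat{\mathbf A}_t))\,\psi_0(R_m(\hat{\mathbf A}_t))^{\mathrm T}.$$
They depend only on the data and the design.

**Theorem 4.1.** *Under Assumptions 1–3,*
$$a_t(\hat{\mathbf A}_t-\hat{\mathbf A}_t^c)\xrightarrow{P}0,\qquad\hat\Sigma_t\xrightarrow{P}\Sigma,\qquad\hat\Sigma_t^{-1/2}(\hat{\mathbf A}_t-\mathbf A^*)\hat S_t^{1/2}\Rightarrow\mathbf Z.$$
*If $L$ is square-integrable, then $\sqrt t\operatorname{vec}(\hat{\mathbf A}_t-\mathbf A^*)\Rightarrow N(0,\Gamma^{-1}\otimes\Sigma)$. This covariance equals $\mathcal H_\infty^{-1}$ when $\mathbb EL_1=0$.*

*Proof.* We bound $U_j(\mathbf A^*)$ simultaneously for all $j$ and show that each step of (6) halves the error bound. The last step reproduces the continuous-record score. See Appendices C.1–C.3. ∎

**Remark 4.2.** In case (c) of Proposition 2.1, the rate $a_t$ has order $t^{1/\alpha}$, up to a slowly varying factor. The estimator does not use $\alpha$.

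LPV take the triplet as given, which adds information when $\mathbb EL_1\neq0$. One more step recovers this information. If the triplet and the error laws are known, then so is the function $\mu_m(\mathbf A)=\mathbb E\psi_0(\Xi_m(\mathbf A))$. Put
$$\check{\mathbf A}_t=\hat{\mathbf A}_t-\Big(\sum_m\big\{\psi_0(R_m(\hat{\mathbf A}_t))-\mu_m(\hat{\mathbf A}_t)\big\}Z_m^{\mathrm T}\Big)\Big(h\sum_mZ_mZ_m^{\mathrm T}\Big)^{-1}.$$

**Theorem 4.2.** *Let $L$ be square-integrable, $\Sigma\succ0$ and $\mathbf A^*\in\mathfrak A$. Under Assumptions 2 and 3, $\sqrt t(\check{\mathbf A}_t-\check{\mathbf A}_t^c)\to0$ in probability. Hence*
$$\sqrt t\operatorname{vec}(\check{\mathbf A}_t-\mathbf A^*)\Rightarrow N(0,\mathcal H_\infty^{-1}).$$

*Proof.* See Appendix C.4. ∎

### 4.4 Necessity of the sampling condition

In this subsection $X$ is stationary. We fix $\Sigma\succ0$, a Lévy measure with finite second moment, and error laws satisfying Assumption 2. Consider either of two experiments:

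- $b$ is known, $\vartheta=\mathbf A\in\mathfrak A$, and $\mathcal I(\vartheta)=\mathcal H_\infty$;
- $b$ is unknown, $\vartheta=(\mathbf A,b)\in\mathfrak A\times\mathbb R^d$, and $\mathcal I(\vartheta)=\Gamma\otimes\Sigma^{-1}$.

**Assumption 4.** Either (a) all errors are independent with laws $N(0,(\sigma_s^{(i)})^2)$, or (b) the levels are bounded uniformly in $s,i,t$.

**Theorem 4.3.** *Suppose that estimators $\tilde{\mathbf A}_t$ satisfy $\sqrt t\operatorname{vec}(\tilde{\mathbf A}_t-\mathbf A)\Rightarrow N(0,\mathcal V(\vartheta))$ for all $\vartheta$ in a Borel set $E$. Then $\mathcal V\succeq\mathcal I^{-1}$ almost everywhere on $E$. If Assumption 4 holds and $\rho_t\not\to0$, then also $\mathcal V\neq\mathcal I^{-1}$ almost everywhere on $E$.*

*Proof.* Each poorly observed interval hides a Gaussian coordinate of the path whose conditional variance depends on $\mathbf A$. Losing order $t$ such coordinates costs a positive amount of information. See Appendix C.5. ∎

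Theorems 4.1–4.3 give the following characterization.

**Corollary 4.4.** *Under Assumption 4, in either experiment, the following are equivalent:*

1. *$\rho_t\to0$;*
2. *some estimator has limit law $N(0,\mathcal I^{-1})$ at rate $\sqrt t$ for every $\vartheta$;*
3. *some estimator has this limit on a parameter set of positive Lebesgue measure.*

### 4.5 Practical considerations

By Theorem 4.1, comparing $\|\hat\Sigma_t^{-1/2}(\hat{\mathbf A}_t-\mathbf A)\hat S_t^{1/2}\|^2$ with a $\chi^2_{pd^2}$ quantile gives an asymptotically valid confidence region, whether or not the variance is finite. The tuning exponents were chosen to keep the proofs short. We have not optimized them or studied finite-sample performance.

## 5 Application: GrCAR

In the GrCAR model of LPV, $A_k=\theta^{(k,1)}I_d+\theta^{(k,2)}\bar A^{\mathrm T}$ for a known normalized adjacency matrix $\bar A\neq0$ with zero diagonal. Thus $\operatorname{vec}\mathbf A=\mathcal B\theta$ for a known matrix $\mathcal B$ of full column rank. Put
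$$\hat{\mathcal I}_t=\hat S_t\otimes\hat\Sigma_t^{-1},\qquad\hat\theta_t=(\mathcal B^{\mathrm T}\hat{\mathcal I}_t\mathcal B)^{-1}\mathcal B^{\mathrm T}\hat{\mathcal I}_t\operatorname{vec}\hat{\mathbf A}_t.$$

**Corollary 5.1.** *Under Assumptions 1–3, $(\mathcal B^{\mathrm T}\hat{\mathcal I}_t\mathcal B)^{1/2}(\hat\theta_t-\theta^*)\Rightarrow N(0,I_{2p})$.*

*Proof.* The statistic equals $(\mathcal B^{\mathrm T}\hat{\mathcal I}_t\mathcal B)^{-1/2}\mathcal B^{\mathrm T}\hat{\mathcal I}_t^{1/2}$ times the vectorized statistic of Theorem 4.1. The first factor has orthonormal rows. By Lemma C.1(d), replacing $(\hat S_t,\hat\Sigma_t)$ by $(S_t^*,\Sigma)$ changes it by $o_P(1)$ and makes it a function of $J$. Now apply (11) below. ∎

## 6 Conclusions and outlook

For square-integrable drivers and under Assumption 4, a design retains all first-order information about the drift exactly when $\rho_t\to0$. The sufficiency part extends to heavy tails.

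Three questions remain open:

- Is $\rho_t\to0$ also necessary under heavy tails?
- What happens when (2) fails?
- Can Theorem 4.2 dispense with known error laws?

## Appendix A. Preliminaries

### A.1 Proof of Proposition 2.1

Since $\mathcal S(C)\succeq\lambda_{\min}(C)\mathcal S(I_d)$, for (a)–(c) it suffices that $a_t^2/\lambda_{\min}([L]_t)=O_P(1)$. This follows from the law of large numbers in (a) and is trivial in (b).

In (c), choose $c_t$ such that $tF(c_t\,\cdot)$ converges to the limit measure. Karamata's theorem gives $a_t=O_P(c_t)$. Take narrow open cones around $d$ independent directions in the support, so that any unit vectors $e_1,\dots,e_d$, one from each cone, satisfy $\sum e_ke_k^{\mathrm T}\succeq c_0I$ with $c_0>0$. By homogeneity each cone has infinite limit mass. For small $\epsilon$, each cone therefore contains a jump of norm at least $\epsilon c_t$, with limiting probability close to one. On that event $\lambda_{\min}([L]_t)\ge c_0\epsilon^2c_t^2$.

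For the last claim, fix $v\ne0$. The matrix $\mathcal S(vv^{\mathrm T})$ is positive definite exactly when $\det(\mathcal Ev,\dots,\mathcal A^{pd-1}\mathcal Ev)\ne0$. This polynomial in $\mathbf A^*$ is not identically zero: take $A_1=\dots=A_{p-1}=0$ and $A_p$ with cyclic vector $v$. Hence, for every nonzero $C\succeq0$, we have $\mathcal S(C)\succ0$ for almost all $\mathbf A^*$.

Let $C_\infty$ be the limit in law of $[L]_t/a_t^2$. By Fubini's theorem, for almost all $\mathbf A^*$ the limit $\mathcal S(C_\infty)$ of $S_t^*/a_t^2$ is almost surely positive definite. This gives (2). ∎

### A.2 Proof of Lemma 4.1

Let $C=[a,a+c)$ be a cell with $\Lambda^{(i)}(C)<c^{1-2p}$, and put $x=c^p/2\le c/2$. If $r^{(i)}(u)<x$, then $x\Lambda^{(i)}([u,u+x))\ge1$. Integrating over $u$ gives
$$\operatorname{Leb}\{u\in[a,a+c/2):r^{(i)}(u)<x\}\le x^2\Lambda^{(i)}(C)<c/4.$$
So $\int_C(r^{(i)}\wedge1)\ge c^{p+1}/8$, and at most $8d\,t\rho_tc^{-p-1}=o(t/h)$ blocks are unusable.

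In a usable block, each cell has $\sum_sw_s^2(\sigma_s^{(i)})^2\le c^{2p-1}$. Distinct cells are at distance at least $c$. The coefficient of $y^{(i)}(s)$ in $(\mathcal D_Iy)_{ld+i}$ is therefore at most $l!\,w_sc^{-l}$ in modulus. Hence $\mathbb E\|\eta_{m,k}\|^2\lesssim c^{-2(p-1)}c^{2p-1}\le\delta$.

Finally, if $l\ge1$ and $D^{l-1}f$ is absolutely continuous, then $l!f[s_0,\dots,s_l]$ is the integral of $D^lf$ against a probability density on $[s_0,s_l]$ depending only on the nodes. This is the B-spline representation (de Boor, 2005). For $l=0$ the measure is a point mass. Averaging over the nodes proves (4). ∎

### A.3 Poorly observed intervals

**Lemma A.1.** *Let $\rho_t^0$ be the index computed with all levels equal to zero. If the levels are uniformly bounded, then $\rho_t\to0$ if and only if $\rho_t^0\to0$.*

*Suppose Assumption 4 holds and $\rho_t\not\to0$. Then there are $i$, $\ell>0$ and a subsequence along which $[0,t]$ contains at least $t$ disjoint intervals of length $\ell$ with the following property. Each has $\Lambda^{(i)}\le1/\ell$ in case (a), and contains no point of $\mathcal P_t^{(i)}$ in case (b).*

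*Proof.* Omit $i$, and let $r^0$ be the waiting time to the next observation. Clearly $r\ge r^0$.

Suppose the levels are at most $\bar\sigma$ and $r(u)>x$, where $0<x\le1$. The observations then cut $[u,u+x)$ into at most $k=1+\bar\sigma^2/x$ pieces, so $\int_u^{u+x}(r^0\wedge1)\ge x^2/(2k)$. Integrating over $u$ gives
$$\operatorname{Leb}\{u\in[0,t]:r(u)>x\}\le2k(t\rho_t^0+1)/x.$$
This proves the equivalence.

If $\rho_t\not\to0$, there are $\epsilon>0$, a component and a subsequence with $\operatorname{Leb}\{u\in[0,t]:r(u)>\epsilon\}\ge\epsilon t$. For each such $u$, the interval $[u,u+\epsilon)$ has precision below $1/\epsilon$. It contains $[k\ell,(k+1)\ell)$, where $\ell=\epsilon/2$ and $k=\lceil u/\ell\rceil$. Each $k$ arises from a set of $u$ of measure at most $\ell$, so we obtain at least $2t-2\ge t$ intervals inside $[0,t]$. In case (b), apply this argument to $r^0$. ∎

## Appendix B. Continuous observations: proofs

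### B.1 Conditioning on the largest jumps

Fix a large $K$. Put $q=\infty$ if $L$ is square-integrable, and otherwise
$$q=\inf\{r\ge1:tF(\|z\|>r)\le K\}.$$
Separate the jumps of norm greater than $q$ and label them in random order:
$$L_s=L_s^o+\sum_{l\le N}z_l1_{\{\tau_l\le s\}},\qquad s\le t.$$
Here $N$ is Poisson with mean at most $K$. Given $\mathcal K=\sigma(X_0,N,z_1,\dots,z_N)$, the $\tau_l$ are independent and uniform on $[0,t]$. The Lévy process $L^o$ and the errors are independent of all these variables. Define
$$\omega^2=1+\int_{\|z\|\le q}\|z\|^2F(dz)+\frac1t\sum_{l\le N}\|z_l\|^2,$$
$$\Omega_K=\{N\le2K,\ \|X_0\|\le K,\ t\omega^2\le C_1a_t^2\}.$$
For a suitable constant $C_1$,
$$\mathbb P(\Omega_K)\ge1-5/K-\mathbb P(\|X_0\|>K).\tag{7}$$

To see this, note that $\mathbb P(N>2K)\le1/K$ and $a_t^2\ge t\operatorname{tr}\Sigma+\sum\|z_l\|^2$. This settles the cases $q=1$ and $q=\infty$.

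Otherwise $tF(\|z\|\ge q)\ge K$. The variable $\Upsilon=\sum_{s\le t}(\|\Delta L_s\|^2\wedge q^2)$ is at most $a_t^2$ and satisfies
$$\mathbb E\Upsilon\ge\max\Big\{Kq^2,\ t\int_{\|z\|\le q}\|z\|^2F(dz)\Big\},\qquad\operatorname{Var}\Upsilon\le q^2\,\mathbb E\Upsilon.$$
Chebyshev's inequality gives $\mathbb P(\Upsilon<\mathbb E\Upsilon/2)\le4/K$, proving (7).

**Conventions for Appendices B and C.1–C.4.** The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are conditional on $\mathcal K$. Bounds on them are asserted on $\{N\le2K,\|X_0\|\le K\}$ for large $t$. They are uniform in $m$ and $j$, with constants that may depend on $K$.

The symbols $O_P$ and $o_P$ refer to $\mathbb P(\cdot\mid\Omega_K)$, under which $\sqrt t\,\omega\lesssim a_t$. By (7), conclusions that do not involve $K$ then hold under $\mathbb P$.

Put $x^*=-\mathcal A^{-1}\mathcal E\,\mathbb EL_1^o$, which agrees with Section 3 in the square-integrable case. By Cauchy–Schwarz, $\|x^*\|\lesssim\omega$. With $\tilde L_s=L_s^o-s\mathbb EL_1^o$,
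$$\tilde X_s:=X_s-x^*=\int_0^se^{\mathcal A(s-u)}\mathcal E\,d\tilde L_u+y_s,\qquad y_s=e^{\mathcal As}\tilde X_0+\sum_{\tau_l\le s}e^{\mathcal A(s-\tau_l)}\mathcal Ez_l.\tag{8}$$

For some $\gamma>0$, the covariance of the stochastic integral at times $s,s'$ is $O(\omega^2e^{-\gamma|s-s'|})$. Each jump term in $y_s$ has $L^2$ norm $O(\|z_l\|/\sqrt t)=O(\omega)$. Also $\int_0^t\|y_s\|ds\lesssim\omega+\sum\|z_l\|\lesssim\sqrt t\,\omega$. Together with (1), these facts give, for $|s-u|\le1$,
$$\|X_s\|_2\lesssim\omega,\qquad\|X_s-X_u\|_2\lesssim\omega|s-u|^{1/2},\qquad\|\bar X-x^*\|_2\lesssim\omega/\sqrt t.\tag{9}$$

Before $\tau_l$, the process $X$ agrees with the process obtained by deleting the jump $z_l$. The latter is conditionally independent of $\tau_l$ and also satisfies (9). We call this the *deletion property*.

### B.2 Proof of Proposition 3.1

Let $\tilde S=\int_0^t\tilde X_s\tilde X_s^{\mathrm T}ds$. Integration by parts gives
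$$\mathcal A\tilde S+\tilde S\mathcal A^{\mathrm T}+\mathcal E[L]_t\mathcal E^{\mathrm T}=\tilde X_t\tilde X_t^{\mathrm T}-\tilde X_0\tilde X_0^{\mathrm T}-\Psi\mathcal E^{\mathrm T}-\mathcal E\Psi^{\mathrm T},$$
where $\Psi=\int_0^t\tilde X_{s-}d\tilde L_s^{\mathrm T}+\sum_l\tilde X_{\tau_l-}z_l^{\mathrm T}$. By (9), the Itô isometry and the deletion property, the right side has $L^1$ norm $O(\sqrt t\,\omega^2)$. The map $S\mapsto\mathcal AS+S\mathcal A^{\mathrm T}$ is invertible. Using (9) again for $S_t$, we obtain
$$\tilde S=S_t^*+o_P(a_t^2),\qquad S_t=S_t^*+o_P(a_t^2).\tag{10}$$

Enlarge the filtration at time zero by $X_0$ and the whole path of $J$. Then $W$ remains a Brownian motion, while $\Omega_K$ and $S_t^*$ are known at time zero. Let $\Theta_t$ be any $J$-measurable $d\times pd$ matrix of norm one. We claim that
$$\Big\langle\Theta_t,\int_0^tdW_s\tilde X_s^{\mathrm T}(S_t^*)^{-1/2}\Big\rangle\Rightarrow N(0,1).\tag{11}$$
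Indeed, the left side is the terminal value of a continuous local martingale starting at zero. By (2) and (10), its quadratic variation tends to one in probability. The martingale central limit theorem gives (11).

By (9), $W_t(\bar X-x^*)^{\mathrm T}=O_P(\omega)=o_P(a_t)$. Hence
$$\hat{\mathbf A}_t^c-\mathbf A^*=-\Sigma^{1/2}\int_0^tdW_s\tilde X_s^{\mathrm T}(S_t^*)^{-1}+o_P(a_t^{-1}).\tag{12}$$
The matrices $S_t^*/a_t^2$ are tight in the positive definite cone, so $(S_t^*)^{-1/2}S_t^{1/2}\to I$. The studentized limit follows from (11) and (12).

In the square-integrable case, $S_t^*/t\to\Gamma$ and $t^{-1}\int_0^tX_sX_s^{\mathrm T}ds\to\Gamma+x^*x^{*\mathrm T}$. The same martingale theorem gives the two remaining limits. ∎

## Appendix C. Discrete observations: proofs

### C.1 Instruments and residuals

Let $H_m$ be the event that some $\tau_l$ lies in $(v_m,u_{m+1}]$. Write $\Delta_m$ for an increment over this interval.

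**Lemma C.1.**

- *(a) $\|\hat X_{m,k}-X_s\|_2\lesssim\omega\sqrt h$ for $s\in[u_m,u_{m+1}]$.*
- *(b) For deterministic vectors $c_m$, $\|\sum_mc_m(Z_m-x^*)^{\mathrm T}\|_2\lesssim h^{-1}\sqrt t\,\omega\max_m\|c_m\|$. In particular, $\|\bar Z-x^*\|_2\lesssim\omega/\sqrt t$.*
- *(c) $\|1_{H_m}Z_m\|_2\lesssim\omega\sqrt{h/t}$ and $\sum_m1_{H_m}\|Z_m-\bar Z\|=O_P(\omega)$.*
- *(d) $\hat S_t=S_t^*+o_P(a_t^2)$.*

*Proof.* Part (a) follows from (4) and (9).

For (b), the identity $\int\Pi_{m,0}=I$ gives $Z_m-x^*=\int\Pi_{m,0}(ds)\tilde X_s+\eta_{m,0}$ exactly. Assume $\max\|c_m\|\le1$ and insert (8). There are three contributions:

- The stochastic integral has second moment at most a constant times $\omega^2\sum_{m,m'}e^{-\gamma h|m-m'|}\lesssim\omega^2t/h^2$.
- The term $y$ is bounded pathwise by a constant times $h^{-1}(\omega+\sum\|z_l\|)\lesssim h^{-1}\sqrt t\,\omega$.
- The errors have second moment $O(\delta t/h)$.

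For (c), use $\mathbb P(\tau_l\in(v_m,u_{m+1}]\mid\mathcal K)\le h/t$ and the deletion property. This proves the first bound. Cauchy–Schwarz then gives $\|1_{H_m}Z_m\|_1\lesssim\omega h/t$. Sum over $m$ and use $\sum_m1_{H_m}\le N$ for the term in $\bar Z$.

For (d), parts (a) and (b) give
$$\|\hat S_t-\tilde S\|_1\lesssim\omega^2\{t\sqrt h+(t-Mh)+1\}=o(t\omega^2).$$
Now apply (10). ∎

Let $\Xi_m^o$ be $\Xi_m(\mathbf A^*)$ with $L^o$ in place of $L$. By Lemma 4.2, $R_m(\mathbf A^*)=\Xi_m^o$ outside $H_m$.

Let $\mathcal F_s$ be generated by $\mathcal K$, all the $\tau_l$, the paths of $W$ and $L^o$ up to $s$, and the errors at times strictly before $s$. Then $Z_m$ is $\mathcal F_{v_m}$-measurable. The pair $(\Xi_m^o,\Delta_mW)$ is independent of $\mathcal F_{v_m}$ and is $\mathcal F_{u_{m+1}}$-measurable.

Put
$$\mu_{m,j}=\mathbb E\psi_j(\Xi_m^o),\qquad g_j=\int_{\|z\|>1}\Big(\frac{\|z\|}{\nu_j}\wedge1\Big)F(dz).$$
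Then $g_0\lesssim1$, and the logarithmic moment gives
$$\sum_{j\ge0}g_j\lesssim\int_{\|z\|>1}\{1+\log(\|z\|/\nu)\}F(dz)\lesssim\nu^{-1}.\tag{13}$$

**Lemma C.2.** *We have*
$$\mathbb E\|\psi_j(\Xi_m^o)\|^2\lesssim h(1+\nu_j^2g_j),\qquad\|\mu_{m,j}-\mu_{m',j}\|\lesssim h(\sqrt h+\nu_jg_j),\tag{14}$$
$$\|\psi_0(\Xi_m^o)-\Sigma^{1/2}\Delta_mW\|_2=o(\sqrt h).\tag{15}$$

*Proof.* Let $L^\flat$ be $L$ without its jumps of norm greater than one. Let $V_m$ be the sum of the norms of the jumps of $L^o-L^\flat$ in $(v_m,u_{m+1}]$.

With driver $L^\flat$, the variable $\chi_{m,1}$ has $L^2$ norm $O(\sqrt\delta)$. Likewise, $\chi_{m,2}-\mathcal E\Delta_mL^\flat$ has $L^2$ norm $O(h^{3/2}+\sqrt\delta)$. Since $\delta=h^3$,
$$\Xi_m^o=\Delta_mL^\flat+e_m+e_m',\qquad\|e_m\|_2\lesssim h^{3/2},\qquad\|e_m'\|\lesssim V_m.$$
Therefore
$$\|\psi_j(\Xi_m^o)-\psi_j(\Delta_mL^\flat)\|\lesssim\|e_m\|+V_m\wedge\nu_j.$$
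Subadditivity gives $\mathbb E[(V_m/\nu_j)\wedge1]\le hg_j$. Also $\|\Delta_mL^\flat\|_2\lesssim\sqrt h$, and the law of $\Delta_mL^\flat$ does not depend on $m$. These facts prove (14).

For (15), fix $\epsilon\in(0,1)$. Outside an event of probability at most $hF(\|z\|>\epsilon)$, the difference $\Xi_m^o-\Sigma^{1/2}\Delta_mW$ consists of $e_m$, a drift $O_\epsilon(h)$ and the compensated jumps of norm at most $\epsilon$. Hence
$$h^{-1}\mathbb E\|\psi_0(\Xi_m^o)-\psi_0(\Sigma^{1/2}\Delta_mW)\|^2\lesssim\nu^2F(\|z\|>\epsilon)+O_\epsilon(h)+\int_{\|z\|\le\epsilon}\|z\|^2F(dz).$$
Let $t\to\infty$ and then $\epsilon\to0$. Since $\nu/\sqrt h\to\infty$, truncating the Brownian increment changes it by $o(\sqrt h)$ in $L^2$. This proves (15). ∎

### C.2 The estimating functions

**Lemma C.3.** *We have $\sup_{j\ge0}2^{-j}\|U_j(\mathbf A^*)\|=O_P(a_t)$ and*
$$U_0(\mathbf A^*)=\Sigma^{1/2}\int_0^tdW_s\tilde X_s^{\mathrm T}+o_P(a_t).$$

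*Proof.* Put $\zeta_{m,j}=\psi_j(\Xi_m^o)-\mu_{m,j}$ and $\bar\mu_j=M^{-1}\sum_m\mu_{m,j}$. Then
$$U_j(\mathbf A^*)=\sum_m\zeta_{m,j}(Z_m-x^*)^{\mathrm T}-\Big(\sum_m\zeta_{m,j}\Big)(\bar Z-x^*)^{\mathrm T}+\sum_m(\mu_{m,j}-\bar\mu_j)(Z_m-x^*)^{\mathrm T}+U_j',$$
where $\|U_j'\|\le2\nu_j\sum_m1_{H_m}\|Z_m-\bar Z\|$. Martingale orthogonality and (14) give
$$\Big\|\sum_m\zeta_{m,j}(Z_m-x^*)^{\mathrm T}\Big\|_2^2+\omega^2\Big\|\sum_m\zeta_{m,j}\Big\|_2^2\lesssim t\omega^2(1+\nu_j^2g_j).$$
Lemma C.1(b) and (14) give
$$\Big\|\sum_m(\mu_{m,j}-\bar\mu_j)(Z_m-x^*)^{\mathrm T}\Big\|_2\lesssim\sqrt t\,\omega(\sqrt h+\nu_jg_j).$$
By (13), both $\sum_j4^{-j}(1+\nu_j^2g_j)$ and $\sum_j2^{-j}(\sqrt h+\nu_jg_j)$ are bounded. Bounding suprema by sums and using Lemma C.1(b,c) proves the first claim.

For $j=0$, the same bounds show that the last three terms are $o_P(a_t)$. It remains to prove that, for $x\in\{0,x^*\}$,
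$$\sum_m\zeta_{m,0}(Z_m-x)^{\mathrm T}=\Sigma^{1/2}\int_0^tdW_s(X_s-x)^{\mathrm T}+o_P(a_t).\tag{16}$$
By (15), the martingale differences $\zeta_{m,0}-\Sigma^{1/2}\Delta_mW$ have $L^2$ norm $o(\sqrt h)$. Replacing $\zeta_{m,0}$ by $\Sigma^{1/2}\Delta_mW$ thus costs $o(\sqrt t\,\omega)$ in $L^2$. By the Itô isometry and Lemma C.1(a), the remaining squared error is at most a constant times
$$\omega^2\{th+t-M(h-\delta)\}=o(t\omega^2).\qquad∎$$

**Lemma C.4.** *Fix $B\ge1$. There is $\kappa_t=o_P(1)$ such that, with probability tending to one,*
$$\|\{U_j(\mathbf A^*+\mathbf D)-U_j(\mathbf A^*)\}\hat S_t^{-1}-\mathbf D\|\le\kappa_t\|\mathbf D\|$$
*for all $j\ge0$ and all $\mathbf D$ with $\|\mathbf D\|\le\min\{B^2,2^jB/a_t\}$.*

*Proof.* By (5),
$$R_m(\mathbf A^*+\mathbf D)-R_m(\mathbf A^*)=h\mathbf D\hat X_{m,1}+O(h^2\|\mathbf D\|\,\|\hat X_{m,1}\|).\tag{17}$$
We have $\max_m\|\hat X_{m,1}\|^2\le\sum_m\|\hat X_{m,1}\|^2=O_P(a_t^2/h)$. Thus (17) is $2^jO_P(\sqrt h)$, uniformly in $m$, $j$ and the admissible $\mathbf D$. With probability tending to one, its norm is always at most $\nu_j/2$.

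On that event, $\psi_j$ leaves both residuals unchanged outside $H_m'=H_m\cup\{\|\Xi_m^o\|>\nu/2\}$. On $H_m'$ we use its Lipschitz property. This gives
$$\|\psi_j(R_m(\mathbf A^*+\mathbf D))-\psi_j(R_m(\mathbf A^*))-h\mathbf DZ_m\|\le h\|\mathbf D\|\,\beta_m,\tag{18}$$
where
$$\beta_m=C_B\{(h+1_{H_m'})\|Z_m\|+\|\hat X_{m,1}-Z_m\|\}.$$
By (14), $\mathbb P(\|\Xi_m^o\|>\nu/2)\lesssim h/\nu^2\to0$. Independence of $\Xi_m^o$ and $Z_m$, together with Lemma C.1(a,c), yields $\|\beta_m\|_2=o(\omega)$.

Since $h\sum_mZ_m(Z_m-\bar Z)^{\mathrm T}=\hat S_t$, Cauchy–Schwarz proves the inequality with
$$\kappa_t=\Big(h\sum_m\beta_m^2\Big)^{1/2}(\operatorname{tr}\hat S_t)^{1/2}\|\hat S_t^{-1}\|.$$
This is $o_P(1)$ by (2) and Lemma C.1(d). ∎

### C.3 Proof of Theorem 4.1

By (2) and Lemma C.1(d), the variables $2^n/a_t$, $a_t/2^n$ and $a_t^2\|\hat S_t^{-1}\|$ are $O_P(1)$. Using Lemma C.3, choose $B$ so large that, with limiting probability as close to one as desired,
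$$a_t\|\mathbf A^*\|\le2^nB,\qquad2^n\le Ba_t,\qquad\sup_j2^{-j}a_t\|U_j(\mathbf A^*)\hat S_t^{-1}\|\le B/4.$$
We may also assume that the inequality of Lemma C.4 holds with $\kappa_t\le1/4$.

We claim that $a_t\|\mathbf A^{[j+1]}-\mathbf A^*\|\le2^jB$ for $j=n,\dots,0$. This holds for $j=n$. If it holds at $j$, then also $\|\mathbf A^{[j+1]}-\mathbf A^*\|\le B^2$. Lemma C.4 and (6) give
$$a_t\|\mathbf A^{[j]}-\mathbf A^*+U_j(\mathbf A^*)\hat S_t^{-1}\|\le\kappa_t2^jB.$$
Hence $a_t\|\mathbf A^{[j]}-\mathbf A^*\|\le2^{j-1}B$, which completes the induction. At $j=0$ the same inequality yields
$$\hat{\mathbf A}_t-\mathbf A^*=-U_0(\mathbf A^*)\hat S_t^{-1}+o_P(a_t^{-1}).$$
Lemma C.1(d), Lemma C.3 and (12) now give $a_t(\hat{\mathbf A}_t-\hat{\mathbf A}_t^c)\to0$.

Next, (15), (17) and $\hat{\mathbf A}_t-\mathbf A^*=O_P(a_t^{-1})$ imply
$$\sum_m\|\psi_0(R_m(\hat{\mathbf A}_t))-\Sigma^{1/2}\Delta_mW\|^2=O_P(h)+O(\nu^2N)+o_P(t)=o_P(t).$$
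The law of large numbers for the Brownian increments and Cauchy–Schwarz give $\hat\Sigma_t\to\Sigma$. The limit laws follow from Proposition 3.1 and Lemma C.1(d). ∎

### C.4 Proof of Theorem 4.2

Here $q=\infty$ and $N=0$. The quantity $\omega$ is constant, $a_t$ has order $\sqrt t$, and $\mu_m(\mathbf A^*)=\mu_{m,0}$.

For $u\le h$, both $e^{\mathcal A_{\mathbf A}u}$ and $\Phi_m(\mathbf A)$ have Lipschitz constant $O(h)$ on bounded sets of $\mathbf A$. The Itô isometry therefore gives, on such sets,
$$\|\mu_m(\mathbf A)-\mu_m(\mathbf A^*)\|\le\|\Xi_m(\mathbf A)-\Xi_m(\mathbf A^*)\|_2\lesssim h^{3/2}\|\mathbf A-\mathbf A^*\|.$$
Put $\mathbf D=\hat{\mathbf A}_t-\mathbf A^*=O_P(t^{-1/2})$. This bound and (18) with $j=0$ yield
$$\sum_m\{\psi_0(R_m(\hat{\mathbf A}_t))-\mu_m(\hat{\mathbf A}_t)\}Z_m^{\mathrm T}=\sum_m\zeta_{m,0}Z_m^{\mathrm T}+\mathbf D\,h\sum_mZ_mZ_m^{\mathrm T}+o_P(\sqrt t).$$
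By Lemma C.1(b,d), $t^{-1}h\sum_mZ_mZ_m^{\mathrm T}\to\Gamma+x^*x^{*\mathrm T}$. The term in $\mathbf D$ cancels in $\check{\mathbf A}_t$. Apply (16) with $x=0$, and then Proposition 3.1. ∎

### C.5 Proof of Theorem 4.3

We use three properties of relative entropy (Dupuis and Ellis, 1997). It decreases under measurable maps. It is jointly lower semicontinuous under weak convergence. For joint laws, it equals the relative entropy of the first marginals plus the expected relative entropy of the conditional laws.

For the second assertion of the theorem, first pass to the subsequence given by Lemma A.1.

**Step 1: local alternatives.** This step follows Bahadur (1964). Let $(f_k)$ be a countable convergence-determining family of bounded continuous functions that includes the constant one. The Borel functions
$$\phi_{t,k}(\vartheta)=1_E(\vartheta)\,\mathbb E_\vartheta f_k\big(\sqrt t\operatorname{vec}(\tilde{\mathbf A}_t-\mathbf A)\big)$$
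converge boundedly to limits $\phi_k$. Translation is continuous in $L^1_{\rm loc}$, so $\phi_{t,k}(\cdot+y/\sqrt t)\to\phi_k$ in $L^1_{\rm loc}$ for each $y$. Along a further subsequence, this convergence holds almost everywhere for all $k$ and all rational $y$.

Fix a non-exceptional $\vartheta\in E$ and a rational $y=(V,\beta)$, with $\beta=0$ if $b$ is known. Put $\vartheta'=\vartheta+y/\sqrt t$ and $v=\operatorname{vec}V$. Then, under $\vartheta'$,
$$\sqrt t\operatorname{vec}(\tilde{\mathbf A}_t-\mathbf A)\Rightarrow N(v,\mathcal V(\vartheta)).\tag{19}$$

The stationary state is the sum of a centred non-degenerate Gaussian vector and an independent vector. The covariance of the first is continuous in $\vartheta$, and the second is $L^2$-continuous in $\vartheta$. The stationary law is therefore continuous in total variation.

So (19) remains true if the model $\vartheta'$ starts from the stationary law for $\vartheta$. Let $P'$ be the law of $(X_0,J,Y,\tilde Y)$ on $[0,t]$ in this modified model, and let $P$ be the law under $\vartheta$.

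**Step 2: the complete record.** The law of $(X_0,J)$ and the error mechanism are the same under $P$ and $P'$. Apply Girsanov's theorem to the linear equation (3), conditionally on $(X_0,J)$. By stationarity under $P$,
$$\mathrm{KL}(P\|P')=\tfrac12\mathbb E_\vartheta\|\Sigma^{-1/2}(VX_0-\beta)\|^2.\tag{20}$$

**Step 3: hidden coordinates.** This step is needed only for the second assertion. Take $\varphi\in C_c^\infty(0,\ell)$ with $\int\varphi^2=1$, and let $\varphi_k$ be its translates to the intervals of Lemma A.1. With $\mathbf e_i$ the $i$th unit vector, define
$$\xi_k=\int Y_s^{(i)}\varphi_k(s)\,ds,\qquad Y^\circ=Y-\sum_k\xi_k\varphi_k\mathbf e_i.$$
These definitions do not involve the parameter. Put
$$\gamma_k=\Sigma^{-1/2}(D^p+A_1D^{p-1}+\dots+A_p)\varphi_k\mathbf e_i,\qquad Q(\mathbf A)=\int\|\gamma_k(s)\|^2ds.$$
The $\gamma_k$ have disjoint supports, and $Q$ does not depend on $k$. It is positive, because a homogeneous linear differential equation has no nonzero compactly supported solution. It is also a nonconstant quadratic polynomial in $\mathbf A$, so $\nabla Q\neq0$ almost everywhere.

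The variables $\xi_k'=Q^{-1}\int\gamma_k^{\mathrm T}dW$ are independent $N(0,1/Q)$. They are independent of $X_0$, $J$ and $W^\perp=W-\sum_k\xi_k'\int_0^\cdot\gamma_k$.

By (3), adding $z\varphi_k\mathbf e_i$ to $Y$ corresponds to adding $z\int_0^\cdot\gamma_k$ to $W$. This increases both $\xi_k$ and $\xi_k'$ by $z$ and leaves $Y^\circ$ and $W^\perp$ unchanged. Hence $Y^\circ$ is a function of $(X_0,J,W^\perp)$, and $\xi_k-\xi_k'$ is a function of $(X_0,J,Y^\circ)$. Given $(X_0,J,Y^\circ)$, the $\xi_k$ are therefore independent Gaussians of precision $Q(\mathbf A)$.

Now condition also on the data $\tilde Y$. In case (b) of Assumption 4, nothing changes; set $\lambda_k=0$. In case (a), the $\xi_k$ remain independent Gaussians, with precisions $Q(\mathbf A)+\lambda_k$, where
$$\lambda_k=\sum_{s\in\mathcal P_t^{(i)}:\,\varphi_k(s)\neq0}\frac{\varphi_k(s)^2}{(\sigma_s^{(i)})^2}\le\bar\lambda:=\frac{\|\varphi\|_\infty^2}{\ell}.$$
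The same description holds under $P'$, with $Q(\mathbf A+V/\sqrt t)$ in place of $Q(\mathbf A)$.

The relative entropy of a normal law with respect to one with $x$ times its precision is at least $(x-1-\log x)/2$, whatever the means. There are at least $t$ hidden coordinates. Their conditional relative entropy is thus at least
$$\frac{\langle\nabla Q(\mathbf A),V\rangle^2}{4(Q(\mathbf A)+\bar\lambda)^2}+o(1).\tag{21}$$

**Step 4: conclusion.** The relative entropy between the two laws of $\tilde{\mathbf A}_t$ is at most (20). In the setting of Step 3, the chain rule allows us to subtract (21). By (19) and lower semicontinuity, $\mathcal V$ is invertible and
$$v^{\mathrm T}\mathcal V^{-1}v\le\mathbb E_\vartheta\|\Sigma^{-1/2}(VX_0-\beta)\|^2-c_\vartheta\langle\nabla Q(\mathbf A),V\rangle^2.$$
Here $c_\vartheta>0$ in the setting of Step 3, and the last term is absent otherwise. By continuity, the inequality extends from rational to real $y$.

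Take $\beta=0$ if $b$ is known and $\beta=Vx^*$ if it is not. In both cases the expectation equals $v^{\mathrm T}\mathcal Iv$. Hence $\mathcal V^{-1}\preceq\mathcal I$. In the setting of Step 3, the two matrices differ wherever $\nabla Q(\mathbf A)\neq0$, which is almost everywhere. ∎
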